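\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\im}{\operatorname{Im}}

\title[Almost orthogonality in CSK families]{Sharp limits to almost orthogonality of polynomials in Cauchy-Stieltjes Kernel families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Cauchy-Stieltjes Kernel family generated by a centered, compactly supported law is quadratic exactly when its associated polynomials $P_n$ are orthogonal. We determine how far orthogonality can be relaxed. Let $\delta_j$ be the supremum over $n$ of the absolute correlation of $P_n$ and $P_{n+j}$. If such a family is not quadratic, then $\limsup j^{3/2}\delta_j\geq 1/40$, and there is a non-quadratic one with $\limsup j^{3/2}\delta_j<7$. There are also non-quadratic families in which all the $\delta_j$ are below any given $\delta>0$. For small $\delta$, such a bound forces each normalized Taylor coefficient of order at least three of the variance function to be $O(\delta^2)$, and the exponent $2$ is optimal.
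\end{abstract}

\maketitle

\section{Introduction}

The natural exponential families with quadratic variance function were classified by Morris (\cite{Morris}), and they can be recognized from orthogonality in several ways. Meixner (\cite{Meixner}) reached their generating measures through orthogonal polynomials with an exponential generating function. Shanbhag (\cite{Shanbhag}) and Feinsilver (\cite{Feinsilver}) characterized them by the orthogonality of the polynomials obtained by differentiating the density with respect to the mean.

Cauchy-Stieltjes Kernel (CSK) families, introduced by Bryc and Ismail (\cite{BI}, \cite{Bryc}), are built on the kernel $1/(1-\theta x)$. The quadratic ones are generated by the free Meixner laws, whose characterization by generating functions is due to Anshelevich (\cite{Ans}, see also \cite{BD}). For a centered, compactly supported generating measure $\nu$, Fakhfakh (\cite[Theorem 3.2]{Fak}) proved that the family is quadratic if and only if the Taylor coefficients $P_n(x)$ of its density in the mean are $\nu$-orthogonal. Bryc, Fakhfakh and M{\l}otkowski (\cite[Proposition 3.2]{BFM}) showed that it is enough to have $P_2$ orthogonal to $P_n$ for all $n\geq3$, and they characterized polynomial variance functions of every degree by a generalized orthogonality.

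These characterizations require certain inner products to be exactly zero. Here we ask how small the inner products can be when the family is \emph{not} quadratic. Throughout, $\nu$ is non-degenerate, centered and compactly supported. With norms and inner products taken in $L^2(\nu)$, put
\begin{equation}\label{delta}
\rho_{n,k}=\frac{\langle P_n,P_k\rangle}{\|P_n\|\,\|P_k\|},\qquad
\delta_j=\sup_{n\geq0}|\rho_{n,n+j}|,\qquad
\delta_j^*=\limsup_{n\to\infty}|\rho_{n,n+j}|,
\end{equation}
where $\rho_{n,k}=0$ if the denominator vanishes. Fakhfakh's theorem says that a non-quadratic family has $\delta_j>0$ for some $j\geq1$. Our main result is
\begin{equation}\label{main}
\frac1{40}\ \leq\ \inf_{\nu}\ \limsup_{j\to\infty}\,j^{3/2}\delta_j\ <\ 7,
\end{equation}
where $\nu$ runs over the measures as above that generate a non-quadratic family. Thus orthogonality can be replaced in his theorem by $\delta_j=o(j^{-3/2})$, and cannot be replaced by $\delta_j=O(j^{-3/2})$. We do not determine the exact value of the infimum.

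The size of the correlations behaves differently from their decay. No bound $\sup_{j\geq1}\delta_j\leq\delta$ with $\delta>0$ implies that the family is quadratic. For small $\delta$, however, it forces each higher Taylor coefficient of the variance function, suitably normalized, to be $O(\delta^2)$, and this exponent is sharp. We know of no earlier result of either kind for CSK families.

Section 2 studies the generating function of the $P_n$ on its whole disc of convergence. Section 3 gives the examples, which are symmetrized Marchenko-Pastur laws, then the lower bound in \eqref{main}, and finally the estimate of order $\delta^2$.

\section{Correlations of the associated polynomials}

\subsection{CSK families and the Gram matrix}
We recall the basic facts from \cite{Bryc} and \cite[Sections 1 and 2.2]{BFM}. A dilation of $\nu$ does not change \eqref{delta}, so we assume from now on that $\nu$ has variance $1$. The variance function
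$$\V_\nu(m)=1+a_1m+a_2m^2+\cdots$$
of the CSK family $\mathcal K(\nu)$ is analytic near $0$. The family is \emph{quadratic} if $a_j=0$ for all $j\geq3$. Put $z(m)=m+\V_\nu(m)/m$. For small $m$, the member of the family with mean $m$ has $\nu$-density
\begin{equation}\label{density}
f_\nu(x,m)=\frac{z(m)-m}{z(m)-x}=\sum_{n\geq0}P_n(x)m^n,
\end{equation}
and the series converges uniformly on the support of $\nu$. The Cauchy transform $G_\nu(z)=\int(z-x)^{-1}\nu(dx)$ satisfies
\begin{equation}\label{G}
1/G_\nu(z(m))=z(m)-m.
\end{equation}
In other words, $z(\cdot)$ is a local inverse of $H(z)=z-1/G_\nu(z)$. The function $H$ is analytic off the real axis. It maps each of the open upper and lower half-planes into the other, because $|G_\nu(z)|^2<\int|z-x|^{-2}\nu(dx)$.

Partial fractions and \eqref{G} give
$$\int f_\nu(x,u)f_\nu(x,v)\,\nu(dx)=1-\frac{u-v}{z(u)-z(v)},$$
an identity taken from the proof of \cite[Theorem 3.2]{Fak}. Hence $P_0=1$ is orthogonal to the other $P_n$, and for small $u,v$,
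\begin{equation}\label{gram}
\sum_{n,k\geq0}\langle P_{n+1},P_{k+1}\rangle u^nv^k=\frac{1/u-1/v}{z(u)-z(v)}.
\end{equation}
The coefficient of $v$ on the right is $z(u)-1/u-a_1$. Therefore
\begin{equation}\label{row}
b:=1+a_2=\|P_2\|^2,\qquad a_j=\langle P_2,P_j\rangle\quad(j\geq3).
\end{equation}
If $b=0$, the family is quadratic. In the rest of this section we assume $b>0$.

\subsection{The generating function in its disc of convergence}
Let $\D$ be the open unit disc and $\T$ its boundary. Define $R>0$ by $1/R=\limsup\|P_n\|^{1/n}$. By \eqref{row}, $z(u)-1/u$ is analytic in $|u|<R$. After multiplication by $z(u)-z(v)$, identity \eqref{gram} holds for $0<|u|,|v|<R$, and it shows that $z$ is injective there.

The area theorem (\cite[Chapter 2]{Duren}) says that an injective analytic function $1/u+\sum_{j\geq0}c_ju^j$ on $\D\setminus\{0\}$ has $\sum j|c_j|^2\leq1$. Applied to $tz(tu)$ with $t<R$, it gives $bt^2\leq1$. So $R$ is finite, and we may rescale:
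$$p_n=R^nP_{n+1},\qquad \gamma_n=\|p_n\|,\qquad \Phi(u)=\sum_{n\geq0}p_nu^n,\qquad Z(u)=Rz(Ru)=\frac1u+\sum_{j\geq0}c_ju^j.$$
The $L^2(\nu)$-valued series $\Phi$ has radius of convergence $1$, and $Z(u)-1/u$ belongs to the Hardy space $H^2$ by the area theorem. We have
\begin{equation}\label{c}
c_1=bR^2,\qquad c_j=a_{j+1}R^{j+1}=\langle p_1,p_j\rangle\quad(j\geq2).
\end{equation}
The kernel $K(u,v)=\sum\langle p_n,p_k\rangle u^nv^k$ satisfies
\begin{equation}\label{K}
K(u,v)\,(Z(u)-Z(v))=1/u-1/v,\qquad u,v\in\D\setminus\{0\}.
\end{equation}
Taking $v=\bar u$ gives $\|\Phi(u)\|^2\im Z(u)=\im(1/u)$. So $Z$ maps the upper half-disc into the lower half-plane, and the lower half-disc into the upper half-plane. Put $h(\zeta)=H(\zeta/R)/R$. Analytic continuation of \eqref{density} and \eqref{G} in each half-disc yields
\begin{equation}\label{cont}
\Phi(u)(x)=\frac{x-Ru}{u\,(Z(u)-Rx)},\qquad h(Z(u))=u,\qquad u\in\D\setminus\mathbb R.
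\end{equation}

For $0<r<1$, define the even function $s_r$ and its mean $\bar s_r$ by
$$s_r(\theta)=(1-r^2)\|\Phi(re^{i\theta})\|^2,\qquad \bar s_r=(1-r^2)\sum_{n\geq0}\gamma_n^2r^{2n}.$$
By the Cauchy-Schwarz inequality, its Fourier coefficients satisfy
\begin{equation}\label{shat}
|\widehat{s_r}(\pm j)|\leq(1-r^2)\,\delta_j\sum_{n\geq0}\gamma_n\gamma_{n+j}r^{2n+j}\leq\delta_j\,\bar s_r\qquad(j\geq1).
\end{equation}

\begin{lemma}\label{L:pick}
There is a positive measure $\sigma$ on $[-2,2]$, of mass $\eta=1-c_1\in[0,1)$, such that
\begin{equation}\label{F}
Z(u)=F(u+1/u),\qquad F(w)=w+c_0-\int\frac{\sigma(dt)}{w-t}.
\end{equation}
For $u=re^{i\theta}$ and $w=u+1/u$,
\begin{equation}\label{s}
s_r(\theta)\,\im Z(u)=\im w,\qquad \frac1{s_r(\theta)}=1+\int\frac{\sigma(dt)}{|w-t|^2}.
\end{equation}
Moreover $s_r(\theta)\in(0,1]$ is non-increasing in $r$, and
\begin{equation}\label{gamma}
\sum_{n\geq0}\gamma_nr^n\leq\frac{\sqrt{\bar s_r}}{1-r}\leq\frac1{1-r},\qquad \sum_{n<N}\gamma_n\leq eN\quad(N\geq1).
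\end{equation}
\end{lemma}

\begin{proof}
The relation $Z(u)=F(u+1/u)$ defines an analytic function $F$ off $[-2,2]$. It is real on the rest of the real axis, maps the upper half-plane into itself, and equals $w+c_0-\eta/w+O(w^{-2})$ at infinity. Its Nevanlinna representation is \eqref{F}. Taking imaginary parts gives \eqref{s}, by continuity when $u$ is real.

For $t=2\cos\alpha$ we have
$$|w-t|^2=\bigl(r+1/r-2\cos(\theta+\alpha)\bigr)\bigl(r+1/r-2\cos(\theta-\alpha)\bigr),$$
which decreases in $r$. This proves the monotonicity. Consequently
$$\Bigl(\sum\gamma_nr^n\Bigr)^2\leq\frac1{1-r}\sum\gamma_n^2r^n=\frac{\bar s_{\sqrt r}}{(1-r)^2}\leq\frac{\bar s_r}{(1-r)^2}.$$
For the last inequality of \eqref{gamma}, take $r=1-1/N$ when $N\geq2$, and note that $\gamma_0=1$.
\end{proof}

Call $\xi\in\T$ \emph{regular} if $\Phi$ continues analytically to a neighborhood of $\xi$, with values in $L^2(\nu)$. Otherwise call it \emph{singular}.

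\begin{lemma}\label{L:reg}
\begin{itemize}
\item[(i)] If $Z$ continues analytically to $\xi\in\T$ and $Z(\xi)\notin\mathbb R$, then $\xi$ is regular.
\item[(ii)] There are at most countably many singular points at which $Z$ has a finite non-real radial limit.
\item[(iii)] If the radial limits of $Z$ are real almost everywhere, then $\mathcal K(\nu)$ is quadratic.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) follows from \eqref{cont}. If $Z$ has a non-real radial limit $\zeta$ at $\xi$, then $h(\zeta)=\xi$. If also $h'(\zeta)\neq0$, the local inverse of $h$ agrees with $Z$ on the end of the radius. It therefore continues $Z$, and (i) applies. Since $h$ has at most countably many critical points, (ii) follows. In (iii), the $H^2$ function $Z(u)-1/u-u$ has real boundary values, so it is constant.
\end{proof}

The next lemma connects singular points with correlations. For scalar power series, links of this kind are familiar from the theory of right limits and of stationary sequences (\cite{BS}, \cite{BSW}). Mean squares of high derivatives at an interior point are used for a similar purpose in \cite[Section 6]{Shirai}. We need a version that assumes no regularity of the norms $\gamma_n$.

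\begin{lemma}\label{L:mu}
There is a probability measure $\mu$ on $\T$, whose support consists of singular points, such that $|\widehat\mu(\pm j)|\leq\delta_j^*$ for all $j\geq1$.
\end{lemma}

\begin{proof}
Let $\Phi_k=\Phi^{(k)}/k!$, so that
$$\Phi_k(e^{i\theta}/2)=\sum_{n\geq k}\binom nk2^{k-n}p_ne^{i(n-k)\theta}.$$
Let $N_k^2>0$ be the mean of $\|\Phi_k(e^{i\theta}/2)\|^2$ over $\theta$, and put $\mu_k=N_k^{-2}\|\Phi_k(e^{i\theta}/2)\|^2\,d\theta/2\pi$. As in \eqref{shat}, $|\widehat{\mu_k}(\pm j)|\leq\sup_{n>k}|\rho_{n,n+j}|$.

Choose $n_i\to\infty$ with $\gamma_{n_i}^{1/n_i}\to1$, and put $k_i=\lfloor n_i/2\rfloor$. The term $n=n_i$ alone gives
$$N_{k_i}\geq2^{k_i}\gamma_{n_i}/(n_i+1)=(2+o(1))^{k_i}.$$
Let $\mu$ be a weak limit point of $(\mu_{k_i})$. It satisfies the required Fourier bounds.

If $\xi$ is regular, then $\Phi$ is analytic and bounded in a disc with center $\xi/2$ and radius $1/2+2t$, for some $t>0$. Cauchy's estimate gives $\|\Phi_k(e^{i\theta}/2)\|\leq C(1/2+t)^{-k}$ on an open arc around $\xi$. The $\mu_{k_i}$-mass of this arc tends to $0$, so $\xi$ is outside the support of $\mu$.
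\end{proof}

These lemmas already show that asymptotic orthogonality is enough. They also show that examples with small correlations cannot have polynomial or rational variance functions.

\begin{proposition}\label{P:asymp}
Suppose that $\mathcal K(\nu)$ is not quadratic. Then $\delta_j^*>0$ for infinitely many $j$. If in addition $\V_\nu$ extends meromorphically to $\mathbb C$, then $\limsup_j\delta_j^*=1$.
\end{proposition}

\begin{proof}
If $\delta_j^*=0$ for all large $j$, then $\mu$ has a non-zero trigonometric polynomial as its density. Every point of $\T$ is then singular, and Lemma \ref{L:reg}(ii) and (iii) make the family quadratic.

Now let $\V_\nu$ be meromorphic. Since $Z(u)-1/u\in H^2$, the function $Z$ has no pole on $\T$. The real-analytic function $\im Z(e^{i\theta})$ is not identically zero, by Lemma \ref{L:reg}(iii), so it has finitely many zeros. By Lemma \ref{L:reg}(i), $\mu$ has finite support. Dirichlet's theorem on simultaneous approximation gives $\limsup_j|\widehat\mu(j)|=1$.
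\end{proof}

\section{Quadratic CSK families and almost orthogonality}

\subsection{Non-quadratic families with almost orthogonal polynomials}
For $0<\varepsilon<1$ and $\lambda=1-\varepsilon^2$, let
$$\nu_\varepsilon(dx)=\frac{\sqrt{4x^2-(x^2+\varepsilon^2)^2}}{2\pi\lambda|x|}\,\mathbf 1_{\{1-\sqrt\lambda\,\leq\,|x|\,\leq\,1+\sqrt\lambda\}}\,dx.$$
This is the symmetric law whose image under $x\mapsto x^2$ is the Marchenko-Pastur law with mean $1$ and ratio $\lambda$. It is centered and has variance $1$.

\begin{theorem}\label{T:ex}
The family $\mathcal K(\nu_\varepsilon)$ has the non-quadratic variance function
\begin{equation}\label{Vex}
\V_{\nu_\varepsilon}(m)=\frac{1-m^2+\sqrt{(1+m^2)^2-4\varepsilon^2m^2}}2=1-\varepsilon^2m^2+\varepsilon^2(1-\varepsilon^2)m^4+\cdots.
\end{equation}
Its correlations have the following properties.
\begin{itemize}
\item[(i)] For each $\varepsilon$, $\delta_j=O(j^{-3/2})$.
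\item[(ii)] If $\varepsilon\leq1/4$, then $\delta_j\leq2\varepsilon$ for all $j\geq1$.
\item[(iii)] If $\varepsilon^2=1/2$, then $\displaystyle\limsup_{j\to\infty}j^{3/2}\delta_j\leq\frac{4\sqrt\pi}{\pi-2}<7$.
\end{itemize}
\end{theorem}

\begin{proof}
The Cauchy transform $g$ of the Marchenko-Pastur law solves $\lambda tg(t)^2-(t-\varepsilon^2)g(t)+1=0$, and $G_{\nu_\varepsilon}(z)=zg(z^2)$. Substituting \eqref{G}, we find
\begin{equation}\label{jouk}
z(m)+\frac{\varepsilon^2}{z(m)}=m+\frac1m,
\end{equation}
which gives \eqref{Vex}. Put
$$\beta(m)=\frac{\varepsilon}{z(m)}=\frac{1+m^2-\sqrt{(1+m^2)^2-4\varepsilon^2m^2}}{2\varepsilon m}=\sum_{k\geq1}\beta_km^k.$$
Subtracting the equations \eqref{jouk} at $u$ and at $v$ shows that the right side of \eqref{gram} is $(1-\beta(u)\beta(v))/(1-uv)$. Hence, for $j\geq1$,
$$\|P_{n+1}\|^2=1-\sum_{k\leq n}\beta_k^2,\qquad \langle P_{n+1},P_{n+1+j}\rangle=-\sum_{k\leq n}\beta_k\beta_{k+j}.$$

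With $\varepsilon=\sin\alpha$, the square root in $\beta$ is the product of the two functions $(1+e^{\pm2i\alpha}m^2)^{1/2}$. Each has Taylor coefficients $O(k^{-3/2})$, and convolution preserves this bound. So $\beta_k=O(k^{-3/2})$, and $\beta$ is continuous on $\overline\D$.

By \eqref{jouk}, $\beta+1/\beta=(m+1/m)/\varepsilon$. Since $m+1/m\notin[-2,2]$ for $m\in\D$, the modulus of $\beta$ never equals $1$ there. As $\beta(0)=0$, we get $|\beta|\leq1$. The same equation then gives $|\beta(e^{i\theta})\cos\theta|\leq\varepsilon$. By Parseval's identity,
$$q:=\sum_k\beta_k^2\leq\frac2\pi\int_0^{\pi/2}\min\Bigl(1,\frac{\varepsilon^2}{\cos^2\theta}\Bigr)d\theta=\frac4\pi\int_0^\varepsilon\sqrt{1-t^2}\,dt<\min\Bigl(1,\frac{4\varepsilon}\pi\Bigr).$$
It follows that
\begin{equation}\label{exbound}
\delta_j\leq\frac1{1-q}\min\Bigl(q,\ \sup_{k>j}|\beta_k|\sum_{k\geq1}|\beta_k|\Bigr).
\end{equation}
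This proves (i). For $\varepsilon\leq1/4$ it gives $\delta_j\leq4\varepsilon/(\pi-1)$, which proves (ii).

For $\varepsilon^2=1/2$ we have $\beta(m)=(1+m^2-\sqrt{1+m^4})/(\sqrt2\,m)$. The standard relations
$$\sum_{n\geq0}\Bigl|\binom{1/2}n\Bigr|=2,\qquad\sum_{n\geq0}\binom{1/2}n^2=\frac4\pi,\qquad\Bigl|\binom{1/2}n\Bigr|\sim\frac{n^{-3/2}}{2\sqrt\pi}$$
give $\sum|\beta_k|=\sqrt2$, $q=2/\pi$ and $\limsup k^{3/2}|\beta_k|=\sqrt{8/\pi}$. Now (iii) follows from \eqref{exbound}.
\end{proof}

\subsection{Characterization by the decay of correlations}
The decay in Theorem \ref{T:ex} is the fastest that a non-quadratic family can have.

\begin{theorem}\label{T:decay}
Let $\nu$ be a non-degenerate, centered, compactly supported probability measure. If $\mathcal K(\nu)$ is not quadratic, then
$$\limsup_{j\to\infty}j^{3/2}\delta_j\geq\frac1{\sqrt{512e}}>\frac1{40}.$$
\end{theorem}

The exponent comes from a competition between two functions on $\T$. Decay of the correlations makes both $Z$ and $s=\lim_{r\to1}s_r$ smooth. But where $Z$ is real, its derivative has modulus $2\sin\theta/s$, so fast vanishing of $s$ makes $Z$ rough. The two effects balance at H\"older exponent $1/2$.

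\begin{proof}
Fix a finite $L>\limsup j^{3/2}\delta_j$; if there is none, we are done. We show that $16eL^2\geq1/32$.

\emph{Step 1: continuity on the circle.} For $t>0$, the function $\varphi_t(x)=x^{-3/2}\min(2,xt)$ decreases on $(0,\infty)$ and has integral $4\sqrt{2t}$. Summation by parts and \eqref{gamma} give
\begin{equation}\label{sums}
\sum_{k\geq1}\varphi_t(k)\leq4\sqrt{2t},\qquad\sum_{k\geq0}\gamma_k\varphi_t(k+1)\leq4e\sqrt{2t}.
\end{equation}
In particular $\sum\gamma_k(k+1)^{-3/2}<\infty$. By \eqref{c}, $|c_k|\leq\delta_{k-1}\gamma_1\gamma_k$ for $k\geq2$. Hence $Z$ extends continuously to $\T$.

Fix $v\in\D$. The coefficient of $u^k$ in $K(u,v)$ has modulus at most $\gamma_k\sum_n\gamma_n|v|^n\delta_{|k-n|}$, where $\delta_0=1$. By \eqref{gamma}, the terms with $n>\sqrt k$ contribute $o(k^{-3/2})$ to this sum. So for large $k$ the coefficient has modulus at most $L\gamma_k(k+1)^{-3/2}/(1-|v|)$. Therefore $K(\cdot,v)$ is continuous on $\overline\D$, and as $t\downarrow0$,
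\begin{equation}\label{HK}
|K(e^{i(\theta\pm t)},v)-K(e^{i\theta},v)|\leq\frac{4eL\sqrt{2t}}{1-|v|}+O(t).
\end{equation}
Identity \eqref{K} now holds for $u\in\T$ as well. In particular,
\begin{equation}\label{omit}
Z(u)\neq Z(v)\qquad(u\in\T,\ 0<|v|<1).
\end{equation}

By Lemma \ref{L:pick}, the limit $s(\theta)=\lim_{r\to1}s_r(\theta)\in[0,1]$ exists everywhere. Let $\bar s$ be its mean. The Fourier coefficients of $s_r$ converge to those of $s$, and by \eqref{shat} they are dominated by the summable sequence $(\delta_{|j|})$. So $s$ equals its Fourier series everywhere, and $|\widehat s(j)|\leq\delta_{|j|}\bar s$. Thus $s$ is continuous, and \eqref{sums} gives
\begin{equation}\label{Hs}
|s(\theta\pm t)-s(\theta)|\leq8L\bar s\sqrt{2t}+O(t).
\end{equation}

\emph{Step 2: the set where $s$ is positive.} Let $U=\{\theta\in(0,\pi):s(\theta)>0\}$, an open set. By \eqref{s}, $Z(e^{i\theta})$ is real for $\theta\in U$.

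Conversely, suppose that $Z(e^{i\theta})$ is real on an open interval $J\subset(0,\pi)$. By Stieltjes inversion, $\sigma$ gives no mass to $\{2\cos\theta:\theta\in J\}$. Then \eqref{s} gives $1/s(\theta)=F'(2\cos\theta)<\infty$ on $J$, so $J\subset U$. Applying this to the components of $U$, we obtain
\begin{equation}\label{deriv}
-\frac d{d\theta}Z(e^{i\theta})=\frac{2\sin\theta}{s(\theta)}\geq2\sin\theta\qquad(\theta\in U).
\end{equation}

We have $U\neq(0,\pi)$ by Lemma \ref{L:reg}(iii). We also have $U\neq\emptyset$. Indeed, the measure $\mu$ of Lemma \ref{L:mu} has summable Fourier coefficients, hence a continuous density, and so some open arc consists of singular points. By Lemma \ref{L:reg}(ii) and continuity, $Z$ is real on this arc and on its conjugate.

Let $B$ be the set of those endpoints of components of $U$ that lie in $(0,\pi)$. We have shown that $B\neq\emptyset$ and $\bar s>0$.

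\emph{Step 3: an inequality at each endpoint.} Let $\theta_0\in B$ and $u_0=e^{i\theta_0}$. Then $s(\theta_0)=0$ and $Z(u_0)$ is real. Put $u=e^{i(\theta_0\pm t)}$, with the sign pointing into a component of $U$ that ends at $\theta_0$. Integrating \eqref{deriv} and using \eqref{Hs}, we get
$$|Z(u)-Z(u_0)|\geq(1-o(1))\frac{\sin\theta_0}{2\sqrt2\,L\bar s}\sqrt t.$$
For fixed $0<v<1$, \eqref{K} and \eqref{omit} give
$$K(u,v)-K(u_0,v)=\frac{(1/u_0-1/v)\,(Z(u_0)-Z(u))}{(Z(u)-Z(v))\,(Z(u_0)-Z(v))}+O(t).$$
We compare this with \eqref{HK}, divide by $\sqrt t$, and let $t\to0$. Since $|1/u_0-1/v|\geq(1-v)/v$, the result is
\begin{equation}\label{key}
16eL^2\,\bar s\geq\frac{d\,\sin\theta_0}{(Z(v)-Z(u_0))^2},\qquad d=\frac{(1-v)^2}v=v+\frac1v-2.
\end{equation}
Any $d>0$ can be obtained by a choice of $v$.

\emph{Step 4: the choice of $\theta_0$ and $d$.} The function $Z$ is real on $(-1,1)\setminus\{0\}$ and tends to $\pm\infty$ at $0^\pm$. By \eqref{omit}, every real value of $Z$ on $\T$ therefore lies strictly between $Z(-v)$ and $Z(v)$. Moreover, \eqref{F} gives
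\begin{equation}\label{width}
0<Z(v)-Z(-v)=F(2+d)-F(-2-d)\leq4+2d.
\end{equation}
Let $\tau=\sup_{\theta\in B}\min(\theta,\pi-\theta)\in(0,\pi/2]$. The possibly empty interval $I=(\tau,\pi-\tau)$ contains no point of $B$. There are two cases.

Suppose first that $I\cap U=\emptyset$. Then $\bar s\leq2\tau/\pi\leq\sin\tau$. With $d=2$, \eqref{key} and \eqref{width} give $16eL^2\sin\tau\geq(\sin\theta_0)/32$ for every $\theta_0\in B$. Taking the supremum over $B$ yields $16eL^2\geq1/32$.

Otherwise $I$ is non-empty and lies in one component of $U$. By the definition of $\tau$, that component has $\tau$ or $\pi-\tau$ as an endpoint. Reflecting $\nu$ in the origin leaves the $\delta_j$ unchanged and replaces $s(\theta)$ by $s(\pi-\theta)$, so we may assume $\tau\in B$. By \eqref{deriv},
$$Z(e^{i\tau})\geq Z(e^{i(\pi-\tau)})+4\cos\tau>Z(-v)+4\cos\tau.$$
Take $d=2-2\cos\tau$. Then \eqref{width} gives $0<Z(v)-Z(e^{i\tau})\leq4d$. Since $\bar s\leq1$, \eqref{key} with $\theta_0=\tau$ yields
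$$16eL^2\geq\frac{\sin\tau}{16d}=\frac{\cot(\tau/2)}{32}\geq\frac1{32}.$$
This completes the proof.
\end{proof}

Theorems \ref{T:ex} and \ref{T:decay} prove \eqref{main}. They also give the following form of the characterization.

\begin{corollary}
For a non-degenerate, centered, compactly supported probability measure $\nu$, each of the following conditions implies the others:
\begin{itemize}
\item[(i)] $\mathcal K(\nu)$ is quadratic;
\item[(ii)] $\limsup_jj^{3/2}\delta_j<1/40$;
\item[(iii)] $\lim_n\rho_{n,n+j}=0$ for all but finitely many $j\geq1$.
\end{itemize}
The equivalence fails if $1/40$ is replaced by $7$.
\end{corollary}

\begin{proof}
If (i) holds, the right side of \eqref{gram} is $1/(1-buv)$, so $\delta_j=0$ for all $j\geq1$. The converse implications are Theorem \ref{T:decay} and Proposition \ref{P:asymp}. The last assertion is Theorem \ref{T:ex}(iii).
\end{proof}

\subsection{Stability under small correlations}
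By Theorem \ref{T:ex}(ii), uniformly small correlations do not make a family quadratic. They do make it nearly so. Since $a_j=\langle P_2,P_j\rangle$, one might expect an error of the same order as the correlations. It is in fact at most of the order of their square.

\begin{theorem}\label{T:stab}
There are absolute constants $c,C>0$ with the following property. Let $\nu$ be centered and compactly supported, with variance $1$. If $0<\delta\leq c$ and $|\rho_{n,k}|\leq\delta$ for all $n\neq k$, then
$$|a_j|\leq C\delta^2(1+C\delta)^j\,(1+a_2)^{j/2}\qquad(j\geq3).$$
\end{theorem}

\begin{proof}
By \eqref{row} we may assume $b>0$. Let $M\geq16000$ be an absolute constant, to be fixed below, and put $c=1/(2M)$. In Steps 1 and 2, $C$ denotes absolute constants that do not depend on $M$.

\emph{Step 1: a bound in terms of $\eta$.} Put $r=1-4\delta$ and write $s_r=\bar s_r(1+g)$. Then $\widehat g(0)=0$. By \eqref{shat} and \eqref{gamma}, $|\widehat g(j)|\leq\delta$ and
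$$\sum_j|\widehat g(j)|\leq\frac{\delta(1-r^2)}{\bar s_r}\Bigl(\sum_n\gamma_nr^n\Bigr)^2\leq\delta\,\frac{1+r}{1-r}\leq\frac12.$$
Hence $1/(1+g)=1+g_1$, where $g_1=\sum_{n\geq1}(-g)^n$ is real and even, and $|\widehat{g_1}(j)|\leq2\delta$ for all $j$. By \eqref{s},
$$\im Z(re^{i\theta})=-A\,(1+g_1(\theta))\sin\theta,\qquad A=(1/r-r)/\bar s_r.$$
The coefficient of $\sin j\theta$ in $g_1(\theta)\sin\theta$ is $\widehat{g_1}(j-1)-\widehat{g_1}(j+1)$. Comparing coefficients gives $1/r-c_1r\geq A(1-4\delta)=Ar$, and $|c_j|r^j\leq4\delta A$ for $j\geq2$. Since $1-c_1r^2\leq\eta+8\delta$, we obtain
\begin{equation}\label{cj}
|c_j|\leq4\delta(\eta+8\delta)\,r^{-j-2}\qquad(j\geq2).
\end{equation}

\emph{Step 2: we have $\eta\leq M\delta$.} Suppose not, and put $y=\eta/2000$, so that $y>8\delta$. We shall find an arc of regular points of length $2y$, and then show that it is too long.

Let $Z_0(u)=1/u+c_0+c_1u$. Since $(1-y)/r\leq1-y/2$, \eqref{cj} shows that the mean of $|Z-Z_0|^2$ over any circle $|u|=t\leq1-y$ is at most $C\delta^2\eta^2/y\leq C\eta^3/M^2$. So its area integral over the annulus $1-5y<|u|<1-y$ is at most $C\eta^4/M^2$.

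This annulus contains at least $1/(C\eta)$ disjoint discs of radius $2y$ with centers $(1-3y)e^{i\theta}$, $\pi/3\leq\theta\leq2\pi/3$. On one of them, with center $u_1=(1-3y)e^{i\theta_1}$, the integral is at most $C\eta^5/M^2$. Write $D(t)$ for the open disc with center $u_1$ and radius $t$. By the mean value inequality,
$$|Z-Z_0|\leq\kappa:=C\eta^{3/2}/M\qquad\text{on }D(y).$$
We take $M$ large enough that $4\kappa<y$.

The disc $D(\eta/2)$ lies in the upper half-plane, and on it $c_1|u|^2<(1-\eta)(1+\eta/2)^2<1$. Thus $\im Z_0<0$ there, and $\psi=h\circ Z_0$ maps $D(\eta/2)$ analytically into the upper half-plane.

For $u,u'\in D(y)$, the product $uu'$ lies in $\D$ and has negative real part. Hence
$$|Z_0(u')-Z_0(u)|=|u'-u|\,|c_1-1/(uu')|\geq|u'-u|.$$
Let $|u-u_1|\leq y/2$. By Rouch\'e's theorem there is $u'$ with $|u'-u|<2\kappa$ and $Z(u')=Z_0(u)$. By \eqref{cont}, $u'=\psi(u)$. Therefore
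\begin{equation}\label{psi}
|\psi(u)-u|<2\kappa,\qquad Z(\psi(u))=Z_0(u)\qquad(|u-u_1|\leq y/2).
\end{equation}
For $|u-u_1|\leq\eta/4=500y$, the Schwarz-Pick lemma gives $|\psi(u)-\psi(u_1)|\leq2\im\psi(u_1)\leq2$, and so $|\psi(u)-u|\leq3$. Hadamard's three circles theorem, with radii $y/2$, $5y$ and $500y$, now gives
$$|\psi(u)-u|\leq3^{1/3}(2\kappa)^{2/3}\leq C\eta M^{-2/3}\qquad(|u-u_1|\leq5y).$$
We fix $M$ so large that the right side is less than $y$.

By Rouch\'e's theorem, each point of $D(4y)$ has exactly one preimage under $\psi$ in $D(5y)$, counted with multiplicity. This defines an analytic inverse $\chi:D(4y)\to D(5y)$. By \eqref{psi}, $Z_0\circ\chi=Z$ on the open set $\psi(D(y/2))$, and hence on $D(4y)\cap\D$. So $Z_0\circ\chi$ continues $Z$ to $D(4y)$, with values in the lower half-plane. By Lemma \ref{L:reg}(i), the points $e^{i\theta}$ with $|\theta-\theta_1|<y$ are regular.

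The function $T(\theta)=\max(0,1-|\theta|/y)$ on $[-\pi,\pi]$, extended periodically, has non-negative Fourier coefficients with sum $1$, and $\widehat T(0)=y/2\pi$. With $\mu$ from Lemma \ref{L:mu},
$$0=\int T(\theta-\theta_1)\,d\mu\geq\frac y{2\pi}-\delta.$$
This contradicts $y>8\delta$.

\emph{Step 3: conclusion.} By \eqref{c}, $|a_j|=|c_{j-1}|\,(b/(1-\eta))^{j/2}$ for $j\geq3$. Steps 1 and 2 give
$$|a_j|\leq4(M+8)\,\delta^2\,(1-4\delta)^{-j-1}(1-M\delta)^{-j/2}\,b^{j/2}.$$
Since $M\delta\leq1/2$, the theorem follows.
\end{proof}

\begin{corollary}
Fix an even $j\geq4$. Let $S_j(\delta)$ be the supremum of $|a_j|/(1+a_2)^{j/2}$ over all centered, compactly supported $\nu$ of variance $1$ with $a_2>-1$ and $\sup_{n\neq k}|\rho_{n,k}|\leq\delta$. Then
$$\frac14\leq\liminf_{\delta\to0}\frac{S_j(\delta)}{\delta^2}\leq\limsup_{\delta\to0}\frac{S_j(\delta)}{\delta^2}\leq C,$$
where $C$ is an absolute constant.
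\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{T:stab}. For the lower bound take $\nu_\varepsilon$ with $\varepsilon=\delta/2$, as Theorem \ref{T:ex}(ii) allows. By \eqref{Vex},
$$\V_{\nu_\varepsilon}(m)=1-\frac{\varepsilon^2m^2}{1+m^2}+O(\varepsilon^4)$$
uniformly for $|m|\leq1/2$. Hence $|a_j|/\varepsilon^2\to1$ and $a_2\to0$ as $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ans} M. Anshelevich, \emph{Free martingale polynomials}, J. Funct. Anal. 201 (2003), 228--261.
\bibitem{BSW} A. Borichev, M. Sodin and B. Weiss, \emph{Spectra of stationary processes on $\mathbb Z$}, arXiv:1701.03407.
\bibitem{BD} M. Bo\.zejko and N. Demni, \emph{Generating functions of Cauchy-Stieltjes type for orthogonal polynomials}, arXiv:0712.0156.
\bibitem{BS} J. Breuer and B. Simon, \emph{Natural boundaries and spectral theory}, Adv. Math. 226 (2011), 4902--4920.
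\bibitem{Bryc} W. Bryc, \emph{Free exponential families as kernel families}, Demonstratio Math. 42 (2009), 657--672.
\bibitem{BFM} W. Bryc, R. Fakhfakh and W. M{\l}otkowski, \emph{Cauchy-Stieltjes families with polynomial variance functions and generalized orthogonality}, Probab. Math. Statist. 39 (2019), 237--258; numbering as in arXiv:1708.05343.
\bibitem{BI} W. Bryc and M. Ismail, \emph{Approximation operators, exponential, and $q$-exponential families}, preprint, 2005.
\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, New York, 1983.
\bibitem{Fak} R. Fakhfakh, \emph{Characterization of quadratic Cauchy-Stieltjes Kernel families by orthogonality of polynomials}, arXiv:1706.00704.
\bibitem{Feinsilver} P. Feinsilver, \emph{Some classes of orthogonal polynomials associated with martingales}, Proc. Amer. Math. Soc. 98 (1986), 298--302.
\bibitem{Meixner} J. Meixner, \emph{Orthogonale Polynomsysteme mit einer besonderen Gestalt der erzeugenden Funktion}, J. London Math. Soc. 9 (1934), 6--13.
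\bibitem{Morris} C. N. Morris, \emph{Natural exponential families with quadratic variance functions}, Ann. Statist. 10 (1982), 65--80.
\bibitem{Shanbhag} D. N. Shanbhag, \emph{Some characterizations based on the Bhattacharya matrix}, J. Appl. Probab. 9 (1972), 580--587.
\bibitem{Shirai} T. Shirai, \emph{The density of zeros of random power series with stationary complex Gaussian coefficients}, arXiv:2501.02586.
\end{thebibliography}

\end{document}
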